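\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PB}[1]{\ensuremath{\langle #1\rangle}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
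\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A conditional lower bound for linear semi-infinite\\
feasibility problems with exact root extraction\\
and its application to SDP and SOCP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection and rescaling algorithms solve homogeneous linear semi-infinite systems
in a number of real operations that grows with a condition measure.
We prove, conditionally, that for semidefinite programming (SDP) and second-order cone
programming (SOCP) no algorithm decides feasibility in time polynomial in the dimensions alone,
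even if it computes square roots, eigenvalues and real roots of arbitrary univariate polynomials exactly.
Under the generalized Riemann hypothesis, such an algorithm would break every pseudorandom
generator given by an arithmetic circuit over a large prime field,
with an advantage that does not decrease as the field grows.
If one family of generators, for instance random quadratic equations, resists such attacks,
then there are a feasible and an infeasible SDP with $2\times2$ blocks on which all
computations of a given polynomial length agree.
This also excludes randomized algorithms, and simplex-type methods with any number of pivots.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given vectors $\ba_t\in\R^m$ indexed by an arbitrary set $T$,
the homogeneous linear semi-infinite feasibility problem is
\[
 \PB{D}\ \mbox{ find } \by \mbox{ s.t. } \ba_t^T\by>0\ (t\in T).
\]
Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya \cite{MKLOT} solve it with a separation oracle
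in the real computation model of Blum, Shub and Smale (the BSS model) \cite{BSS}.
Their algorithm takes $O((m^2+C_o)m^3\log\epsilon^{-1})$ operations, where $C_o$ is the cost of the oracle
and $\epsilon$ is a volume below which the search is abandoned.
Their two applications are second-order cone systems and the linear matrix inequality
\[
 \PB{LMI}\ \mbox{ find } \by \mbox{ s.t. } \sum_{i=1}^m y_iA_i\succ O,
\]
in which the $A_i$ are symmetric of order $n$ and $T$ is the unit sphere of $\R^n$.

Every known polynomial bound for these problems contains a factor like $\log\epsilon^{-1}$,
which is unbounded on instances of fixed size.
We ask whether feasibility can be decided with a number of operations polynomial in $m$ and $n$ alone.
For finite $T$ this is a form of Smale's ninth problem.
For SDP and SOCP we obtain a conditional negative answer.

Such an answer is informative only if the model contains the operations that conic algorithms use.
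A BSS machine has four arithmetic operations, whereas the algorithm of \cite{MKLOT} takes square roots
and many others compute eigenvalues.
The difference matters. For the second-order cone system $y_i^2<x_i$ $(i=1,\ldots,n)$, $\sum_iy_i>x_0$,
the boundary between feasible and infeasible data has exponential degree, yet $n$ square roots decide feasibility.
We therefore give the machine the following operation, at cost $d$.

\medskip\noindent\textbf{Root}\\
\begin{tabular}{lp{9.3cm}}
\textbf{Input:} & real numbers $c_0,\ldots,c_{d-1}$ and an index $1\le i\le d$\\
\textbf{Output:} & the $i$-th smallest distinct real root of $X^d+c_{d-1}X^{d-1}+\cdots+c_0$,
or a report that it does not exist.
\end{tabular}
\medskip

\noindent
With Root one obtains, exactly and at polynomial cost, spectral and singular value decompositions,
matrix square roots, and projections onto semidefinite and second-order cones.
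A \emph{tree} is a computation tree that uses arithmetic, sign tests and Root.
We write GRH for the Riemann hypothesis for Dedekind zeta functions.

\begin{theorem}\label{th:intro}
Suppose that GRH and Assumption~\ref{as:prg} below hold.
Fix an integer $e\ge1$ and a finite set of real machine constants.
For infinitely many $n$ there are two instances of \PB{LMI} of order $n$, with the same number $m\le n$ of variables
and with $2\times2$ diagonal blocks, such that one is feasible, the other is infeasible,
and the two reach the same leaf in every tree of cost at most $n^e$.
\end{theorem}

The same holds for SOCP and for non-strict, nonhomogeneous systems.
As one pair of instances defeats all trees at once, the theorem excludes
\begin{enumerate}[$(i)$]
\item deterministic and randomized algorithms of polynomial cost;
\item combinatorial certificates of feasibility or infeasibility that can be checked at polynomial cost;
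\item pivoting methods that move between discrete states at polynomial cost per pivot, however many pivots they make.
\end{enumerate}
For finite $T$, the signs of the minors of the matrix $(\ba_t)$ determine feasibility,
and bases and the simplex method provide $(ii)$ and $(iii)$.
So the theorem separates finite from semi-infinite systems whatever the answer to Smale's problem may be.

Assumption~\ref{as:prg} is cryptographic.
It says that, for some family of polynomial maps over $\F_p$, the advantage of efficient tests in telling
their values from random vectors decays subexponentially in $\log p$.
This is stronger than ordinary pseudorandomness, and we cannot derive it from a standard assumption.
An unconditional proof of Theorem~\ref{th:intro} would separate P from NP over the reals.
The reduction itself, Theorem~\ref{th:main}, uses only GRH.

The proof has two parts.
The \emph{basic procedure} turns any polynomial map, near a regular point, into a family of SDPs
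whose feasibility changes across the image of the map.
The \emph{main algorithm} takes one path of a tree that detects this change and executes it modulo a prime,
choosing roots at random.
The difficulty is that $\F_p$ has no order to indicate the intended root, and that wrong roots may pass the same tests as the intended ones.
We overcome it by showing that some initial part of the path has different numbers of Galois orbits of executions
on and off the image. Random execution measures these numbers.

\subsection{Previous works on the complexity of conic feasibility}

The algorithm of \cite{MKLOT} extends one of Chubanov \cite{Ch17}.
Related projection and rescaling algorithms are due to Pe\~na and Soheili \cite{PS},
Louren\c{c}o et al.\ \cite{LKMT}, and Dadush, V\'egh and Zambelli \cite{DVZ}.
The cutting plane method of Jiang et al.\ \cite{JLSW} needs fewer oracle calls.
All of these depend on a condition measure.
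The bound of Porkolab and Khachiyan \cite{PK} does not, but it is exponential.
Ramana \cite{Ra} proved that SDP feasibility lies in NP and in co-NP in the BSS model.
(The introduction of \cite{MKLOT} quotes this as membership in P, which \cite{Ra} does not prove.)
Table~\ref{tab:1} places our result beside two of the upper bounds.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{l|c|c|c}
 & cost for \PB{LMI} & operations & hypotheses\\ \hline
\cite{MKLOT} & $O((m^2+mn^2+n^3)m^3\log\epsilon^{-1})$ & arithmetic, $\sqrt{\ }$ & full dimension\\
\cite{PK} & $m\,n^{O(\min(m,n^2))}$ & arithmetic & none\\
Theorem~\ref{th:intro} & not polynomial in $m,n$ & arithmetic, Root & GRH, Assumption~\ref{as:prg}
\end{tabular}
\end{center}
\caption{Upper bounds and the lower bound of this paper}\label{tab:1}
\end{table}

We know of no earlier superpolynomial lower bound, conditional or not, for deciding conic feasibility with root extraction.
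Ben-Or's method \cite{BO} allows square roots but gives only polynomial bounds.
Results on algebraic degree and Galois groups \cite{Ba,NRS} limit how an optimal solution can be written down,
but they do not prevent an algorithm from answering yes or no.

Several of our tools are borrowed.
Following the generic path of a machine is the method of Shub and Smale \cite{SS}.
Deriving a cryptographic attack from a hypothetical short computation appears in Lipton \cite{Li}
and in Razborov and Rudich \cite{RR}.
Tarasov and Vyalyi \cite{TV} evaluate arithmetic circuits by SDP, using differences of monotone circuits with squaring gates, and duality.
The basic procedure adapts their idea from evaluating a circuit to inverting one.
Counting factors by averaging over primes under GRH is due to Weinberger \cite{We}, and was developed for polynomial systems
by Koiran \cite{Ko} and by Garg, Oliveira and Saxena \cite{GOS}. Appendix~A follows this line.

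\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes the model and states the assumption.
The basic procedure is the subject of Section~\ref{sec:BP}, and the main algorithm that of Section~\ref{sec:main}.
Theorem~\ref{th:intro} and its consequences are derived in Section~\ref{sec:app}.
Section~\ref{sec:concl} lists what remains open, and Appendix~A proves a counting lemma.

\section{Preliminary observations}\label{sec:prelim}

Fix a finite set $C\subset\R$ containing $0$ and $1$.
A tree is finite, and each of its internal nodes performs an arithmetic operation, a three-way sign test, or Root.
The operands are inputs, elements of $C$, or values computed earlier on the path.
An undefined division or root leads to a separate branch.
Arithmetic operations and tests cost $1$.
The \emph{cost} of a tree is the largest total cost of a path.
Its \emph{degree} is the largest product, along a path, of the degrees $d$ of the Root operations.
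A tree of cost $S$ has degree at most $2^S$.

We do not label the leaves, so there are only finitely many trees with a given number of inputs and cost at most $S$.
A tree is \emph{stable} at a point if all inputs in some neighborhood of the point reach the same leaf.

We call a tree \emph{normal} if it has no divisions and no constants other than $0$ and $1$,
and if each Root operation immediately follows a test that has found the discriminant of its polynomial to be nonzero.
Here the discriminant is computed from the coefficients as an integer polynomial, so that the computation is correct over every field.

\begin{lemma}\label{lem:normal}
There is a vector $\btau$ of algebraically independent reals, depending only on $C$, with the following property.
For every tree of cost $S\ge2$ and degree $R$ there is a normal tree of cost $S^{O(1)}$ and degree $O(R)$
whose leaf on the input $(\bxi,\btau)$ determines the leaf of the given tree on $\bxi$.
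The implied constants depend only on $C$.
\end{lemma}
\begin{proof}
Write $\Q(C)=\Q(\btau,\alpha)$, where $\btau$ is a possibly empty transcendence basis and $\alpha$ is algebraic over $\Q(\btau)$.
One Root operation and a fixed number of arithmetic operations compute all elements of $C$ from $\btau$.
Next, store each value as a numerator and a nonzero denominator, which removes the divisions.

To apply Root to a polynomial $f$, first compute its monic squarefree part $f_0$, of degree $d_0\le\deg f$, by Euclid's algorithm.
Let $\beta>0$ be the square of the product of the denominators of its coefficients.
The monic polynomial $\beta^{d_0}f_0(X/\beta)$ can be computed without division,
and its real roots are those of $f$ multiplied by $\beta$.
Compute its discriminant by a division-free determinant algorithm \cite{Be}, test it, apply Root,
and store the result with denominator $\beta$.
\end{proof}

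A \emph{generator} of size $r$ is a polynomial map $G=(G_1,\ldots,G_{k+1})$ in $k\geq1$ variables,
given by a circuit with $k$ inputs and $r-k$ gates, such that the Jacobian determinant of $(G_1,\ldots,G_k)$ is not the zero polynomial.
Each gate is the constant $1$, or the sum, difference or product of two earlier values.

Let $p$ be a uniformly random prime with $\lambda$ bits, and let $\bs\in\F_p^k$ and $\bx\in\F_p^{k+1}$ be uniformly random.
The \emph{advantage} against $G$ of a probabilistic Boolean circuit $\mathcal B$ is
\[
 \bigl|\Pr[\mathcal B(p,G(\bs))=1]-\Pr[\mathcal B(p,\bx)=1]\bigr| .
\]

\begin{assumption}\label{as:prg}
There are $\delta>0$ and a set $\mathcal G$ of generators of unbounded size such that the following holds for all positive integers $b$ and $c$.
If $G\in\mathcal G$ has sufficiently large size $r$ and $\lambda=r^b$,
then every circuit with at most $\lambda^c$ gates has advantage at most $2^{-\lambda^\delta}$ against $G$.
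\end{assumption}

\begin{example}\label{ex:mq}
Let the variables be a point of $\F_p^j$ together with the coefficients of $j+1$ quadratic polynomials in $j$ unknowns
without constant terms. Let $G$ return the coefficients and the $j+1$ values at the point.
This is a generator of size $O(j^3)$; its Jacobian determinant is nonzero when the first $j$ polynomials are the coordinates.
To attack it is to tell a random quadratic system with a planted solution from a completely random one.
\end{example}

Quadratic generators underlie the cipher QUAD \cite{BGP}, and constructions that work over every large field are studied in \cite{AAB}.
The attacks we know on Example~\ref{ex:mq} either eliminate variables, at a cost exponential in $j$,
or guess them, losing a factor $p$ for each guess. Neither comes close to violating the assumption.
However, elimination succeeds in time $2^{O(j)}\lambda^{O(1)}$.
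Hence the assumption cannot be deduced from a bound on the ratio of time to advantage:
it limits the advantage of polynomial-size circuits specifically.
Assumptions of this kind, for other problems, are used in \cite{CCRR,HL}.

\section{Basic Procedure}\label{sec:BP}

The basic procedure receives a generator $G$, a vector $\bx\in\R^{k+1}$, and a guess $\bar\bz\in\R^r$ for the values in the circuit.
It returns a system of $2\times2$ matrix inequalities.
If the guess is good, the system compares $x_{k+1}$ exactly with $G_{k+1}(\bs)$,
where $\bs$ is the nearby solution of $G_i(\bs)=x_i$ $(i\le k)$.
Squares, maxima and inequalities of vectors and matrices are understood entrywise, and $\be$ is the vector of ones.

Let $z_1,\ldots,z_r$ stand for the inputs and gates of the circuit, and let $z_{o(i)}$ be the $i$-th output.
Define a quadratic map $\Phi:\R^r\to\R^r$ as follows.
For $i\le k$, put $\Phi_i(\bz)=z_{o(i)}$.
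For $i>k$, let $\Phi_i(\bz)$ be $z_i$ minus the expression defining gate $i$; for instance, $\Phi_i(\bz)=z_i-z_az_b$ for a product gate.
With $\bb(\bx)=(x_1,\ldots,x_k,0,\ldots,0)^T$, the equation $\Phi(\bz)=\bb(\bx)$ says that $\bz$ is
a computation of the circuit whose first $k$ outputs are $x_1,\ldots,x_k$.
Since $4h_ah_b=(h_a+h_b)^2-(h_a-h_b)^2$, the circuit determines rational matrices
$B\in\R^{r\times2r}$ and $L\in\R^{2r\times r}$, padded with zeros, such that
\begin{equation}\label{eq:taylor}
 \Phi(\bz+\bh)=\Phi(\bz)+\Phi'(\bz)\bh+B(L\bh)^2\qquad(\bz,\bh\in\R^r).
\end{equation}

\medskip\noindent\textbf{Basic Procedure}\\[2mm]
\begin{tabular}{ll}
\textbf{Input:} & a generator $G$ of size $r$, and vectors $\bx\in\R^{k+1}$, $\bar\bz\in\R^r$\\
\textbf{Output:} & the coefficients of a system in the unknowns $\bom,\bet,\bze\in\R^{6r}$\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Let $J=\Phi'(\bar\bz)$, and stop if $J$ is singular. Put
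\[
 \bh_0=J^{-1}(\bb(\bx)-\Phi(\bar\bz)),\quad E=-J^{-1}B,\quad F=LE,\quad \bc=L\bh_0 .
\]
\item[] Step 2. Let $F_\pm=\max(\pm F,0)$ and $\bc_\pm=\max(\pm\bc,0)$.
For $\bom=(\bom^1,\bom^2,\bom^3)$ with $\bom^i\in\R^{2r}$, write
\[
 \bw_+=2\bom^1+2\bom^2,\quad \bw_-=\bom^3,\quad \bu_\pm=F_\pm\bw_++F_\mp\bw_-+\bc_\pm .
\]
Define $M\ge0$ and $\bq\ge0$ by the identity $M\bom+\bq=(\bu_+,\,\bu_-,\,\bu_++\bu_-)$.
\item[] Step 3. Let $\bz(\bom)=\bar\bz+\bh_0+E(\bw_+-\bw_-)$, and write its coordinate $o(k+1)$ as $\gamma+\bg^T\bom$.
Put $\bg_\pm=\max(\pm\bg,0)+\be$.
\item[] Step 4. Return the following system, where $i=1,\ldots,6r$:
\begin{equation}\label{eq:sys}
\begin{gathered}
 \begin{pmatrix}1&(M\bom+\bq)_i\\(M\bom+\bq)_i&\omega_i\end{pmatrix}\succ O,\qquad
 \begin{pmatrix}(\bg_-+2M^T\bet)_i&\eta_i\\ \eta_i&\zeta_i\end{pmatrix}\succ O,\\
 x_{k+1}>\gamma+\bg_+^T\bom+\be^T\bze-2\bq^T\bet .
\end{gathered}
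\end{equation}
\end{itemize}

For fixed $G$, the procedure is a tree of cost $r^{O(1)}$ without Root operations.
The \emph{weak form} of \eqref{eq:sys} has $\succeq$ and $\ge$ in place of $\succ$ and $>$.
The analysis rests on the fixed point equation
\begin{equation}\label{eq:fix}
 \bom=(M\bom+\bq)^2 .
\end{equation}

\begin{lemma}\label{lem:fix}
If $\bom$ satisfies \eqref{eq:fix}, then $\Phi(\bz(\bom))=\bb(\bx)$.
\end{lemma}
\begin{proof}
Put $\bw=\bw_+-\bw_-$ and $\bh=\bh_0+E\bw$. Then $L\bh=F\bw+\bc=\bu_+-\bu_-$, and \eqref{eq:fix} gives
\[
 \bw=2\bu_+^2+2\bu_-^2-(\bu_++\bu_-)^2=(\bu_+-\bu_-)^2=(L\bh)^2 .
\]
By \eqref{eq:taylor}, $\Phi(\bar\bz+\bh)=\Phi(\bar\bz)+J\bh_0-B\bw+B\bw=\bb(\bx)$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $\bom^*$ satisfy \eqref{eq:fix}, put $\bu^*=M\bom^*+\bq$ and $W=2\diag(\bu^*)M$, and suppose that $\|W\|_\infty<1$.
If $x_{k+1}>\gamma+\bg^T\bom^*$, then \eqref{eq:sys} is feasible.
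If $x_{k+1}<\gamma+\bg^T\bom^*$, then even its weak form is infeasible.
\end{lemma}
\begin{proof}
The vectors $\bom^*$, $\bu^*$ and the matrix $W$ are nonnegative, and hence so is $(I-W)^{-1}=\sum_{j\ge0}W^j$.
For any $\bet$ and $\bmu=\bg_-+2M^T\bet$, we have
\begin{equation}\label{eq:dual}
 \sum_i\bigl(2\eta_iu_i^*-\mu_i(u_i^*)^2\bigr)=2\bet^T(M\bom^*+\bq)-\bmu^T\bom^*=2\bq^T\bet-\bg_-^T\bom^* .
\end{equation}

Suppose that $(\bom,\bet,\bze)$ satisfies the weak form, and put $\bu=M\bom+\bq$. The first blocks give
\[
 \bom-\bom^*\ge\bu^2-(\bu^*)^2\ge2\diag(\bu^*)(\bu-\bu^*)=W(\bom-\bom^*),
\]
so $\bom\ge\bom^*$.
Evaluating the quadratic form of the $i$-th second block at $(u_i^*,-1)$ gives $\zeta_i\ge2\eta_iu_i^*-\mu_i(u_i^*)^2$.
By \eqref{eq:dual}, $\be^T\bze-2\bq^T\bet\ge-\bg_-^T\bom^*$.
The last constraint now yields $x_{k+1}\ge\gamma+\bg^T\bom^*$, which proves the second assertion.

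For the first assertion, take a small $\varepsilon>0$ and $\bom=\bom^*+\varepsilon(I-W)^{-1}\be$.
Then $\bom-(M\bom+\bq)^2=\varepsilon\be+O(\varepsilon^2)>0$, so the first blocks are positive definite.
Let
\[
 \bmu=(I-W^T)^{-1}\bg_->0,\qquad \eta_i=\mu_iu_i^*,\qquad \zeta_i=\mu_i(u_i^*)^2+\varepsilon .
\]
Since $2M^T\bet=W^T\bmu$, we have $\bmu=\bg_-+2M^T\bet$, and the second blocks are positive definite.
By \eqref{eq:dual}, the right-hand side of the last constraint is $\gamma+\bg^T\bom^*+O(\varepsilon)$, which is less than $x_{k+1}$.
\end{proof}

\begin{theorem}\label{th:BP}
Let the Jacobian determinant of $(G_1,\ldots,G_k)$ be nonzero at $\bs^*\in\R^k$.
Put $\bx^*=G(\bs^*)$, and let $\bz^*$ be the vector of values of the circuit at $\bs^*$.
For every $\bar\bz$ in some neighborhood of $\bz^*$ and every $\varepsilon>0$,
the system produced from $\bx^*+(0,\ldots,0,\varepsilon)^T$ and $\bar\bz$ is feasible,
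while the weak form of the system produced from $\bx^*-(0,\ldots,0,\varepsilon)^T$ and $\bar\bz$ is infeasible.
\end{theorem}
\begin{proof}
By the chain rule, the kernel of the last $r-k$ rows of $\Phi'(\bz^*)$ consists of the directional derivatives at $\bs^*$ of the vector of circuit values.
On this kernel the first $k$ rows act as the Jacobian matrix of $(G_1,\ldots,G_k)$.
Hence $\Phi'(\bz^*)$ is invertible, and $\bz^*$ is an isolated solution of $\Phi(\bz)=\bb(\bx^*)$.

Steps 1--3 do not use $x_{k+1}$.
As $\bar\bz\to\bz^*$, the matrices $E$ and $M$ stay bounded, while $\bh_0$ and $\kappa=\|\bq\|_\infty$ tend to zero.
Once $4\kappa\|M\|_\infty<1$, every $\bom$ in the box $0\le\bom\le4\kappa^2\be$ satisfies $\|M\bom+\bq\|_\infty\le2\kappa$.
So the right-hand side of \eqref{eq:fix} maps this box into itself, and Brouwer's theorem gives a solution $\bom^*$ in the box.
For this solution $\|W\|_\infty\le4\kappa\|M\|_\infty<1$.

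By Lemma~\ref{lem:fix}, $\bz(\bom^*)$ solves $\Phi(\bz)=\bb(\bx^*)$.
It tends to $\bz^*$, so it equals $\bz^*$ when $\bar\bz$ is close enough to $\bz^*$.
Thus $\gamma+\bg^T\bom^*=x^*_{k+1}$, and Lemma~\ref{lem:threshold} applies.
\end{proof}

The guess $\bar\bz$ is only required to lie in an open set.
We may therefore choose it algebraically independent of $\bs^*$.
This is what allows the main algorithm to replace it by a uniformly random vector over $\F_p$.

\section{The main algorithm}\label{sec:main}

The main algorithm executes a path of a normal tree over $\F_p$.
To make sense of this, we remove from the path everything that refers to the order of $\R$.

A \emph{program} $\Pi$ with inputs $\bxi$ is a list of instructions whose operands are inputs, $0$, $1$, or earlier values.
There are three kinds of instructions:
\begin{enumerate}
\item an addition, subtraction or multiplication;
\item a \emph{guard}, which demands that an operand be nonzero;
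\item a \emph{root instruction}, whose value may be any root of a monic polynomial with given operands as coefficients.
It must immediately follow a guard on the discriminant of that polynomial.
\end{enumerate}
Cost and degree are defined as for trees. The \emph{size} of a program is its cost plus its number of inputs.
We write $\Pi_j$ for the program formed by the first $j$ instructions.

Let $\bxi$ be a point with coordinates in a field.
A \emph{run} at $\bxi$ over that field is a vector $\bv$ of values consistent with the arithmetic and root instructions.
It is \emph{valid} if it satisfies all guards.
The number of runs is at most the degree.
Let $N(\bxi)$ denote the number of valid runs over an algebraic closure.

If $\beta\ge2$ bounds the moduli of the operands of an instruction, then $\beta^2$ bounds its value,
because the roots of a monic polynomial have modulus at most $1+\beta$.
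Therefore every complex run of a program of size $\ell$ satisfies
\begin{equation}\label{eq:growth}
 \|\bv\|_\infty\le(2\rho)^{2^\ell}\qquad\mbox{whenever } \rho\ge\max(1,\|\bxi\|_\infty).
\end{equation}

\medskip\noindent\textbf{Main Algorithm}\\[2mm]
\begin{tabular}{ll}
\textbf{Input:} & a program with at least $k+1$ inputs, a prime $p$, and $\bx\in\F_p^{k+1}$\\
\textbf{Output:} & $0$ or $1$\\
\textbf{Steps:} &
\end{tabular}
\begin{itemize}
\item[] Step 1. Set the first $k+1$ inputs to $\bx$, and draw the others uniformly from $\F_p$.
\item[] Step 2. Execute the instructions in order over $\F_p$.\\
--- If a guard fails, return $0$.\\
--- At a root instruction of degree $d$, list the roots lying in $\F_p$ and draw $i$ uniformly from $\{1,\ldots,d\}$.
Take the $i$-th root of the list, or return $0$ if there is none.
\item[] Step 3. Return $1$.
\end{itemize}

After Step 1, the probability of returning $1$ is the number of valid runs over $\F_p$ divided by the degree of the program.
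Our task is to find a program for which this number has different averages on and off the image of $G$.

In the next two lemmas, $H$ is a polynomial map given by a circuit.
We say that $\Pi$ \emph{degenerates on} $H$ if $N(H(\bth))<N(\bxi)$, where $\bth$ and $\bxi$ are vectors of indeterminates over $\Q$.

\begin{lemma}\label{lem:degenerate}
Let $\bth^*$ be a real vector with algebraically independent coordinates, and put $\bxi^*=H(\bth^*)$.
If a normal tree is not stable at $\bxi^*$, then some program of no larger cost and degree degenerates on $H$.
\end{lemma}
\begin{proof}
Choose real points $\bxi_i\to\bxi^*$, each with algebraically independent coordinates, that all reach the same leaf.
Form a program $\Pi$ from their common path.
It keeps the arithmetic operations and the successful Root operations, has a guard for each test with nonzero outcome, and omits everything else.
The computation of the tree at $\bxi_i$ is a valid run $\bv_i$.
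By \eqref{eq:growth}, we may assume that $\bv_i$ converges to a real run $\bv^*$ at $\bxi^*$.

All roots in a valid run are simple.
So if $\bv$ is a valid complex run at $\bxi^*$, the implicit function theorem shows that
each $\bxi$ near $\bxi^*$ has exactly one run $\bv(\bxi)$ near $\bv$.
This run is valid and analytic in $\bxi$, and it is real when $\bv$ and $\bxi$ are real.

We claim that $\bv^*$ is not valid. Suppose that it is.
Take a real ball $U$ around $\bxi^*$ on which $\bv^*(\bxi)$ is defined and valid.
For large $i$ we have $\bxi_i\in U$ and $\bv_i=\bv^*(\bxi_i)$.
We check that every branching on the path has the same outcome throughout $U$.
\begin{itemize}
\item A guarded value is continuous and nonzero on $U$, so its sign is constant.
\item A value $f$ that was tested and found to be zero is analytic on $U$, algebraic over $\Q(\bxi)$, and zero at $\bxi_i$.
The analytic functions on $U$ form an integral domain. So if $f$ were not identically zero,
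it would satisfy an equation over $\Q[\bxi]$ with nonzero constant term.
That term would vanish at $\bxi_i$, contrary to algebraic independence.
\item A polynomial passed to Root has nonzero discriminant on $U$.
Hence the number of its real roots is constant, and so is the position among them of a continuously varying real root.
\end{itemize}
By induction along the path, every $\bxi\in U$ follows the path with values $\bv^*(\bxi)$.
This contradicts instability and proves the claim.

The $N(\bxi^*)$ valid runs at $\bxi^*$ continue to distinct valid runs at $\bxi_i$ for large $i$.
These converge to valid runs, so they eventually differ from $\bv_i$.
Hence $N(\bxi_i)>N(\bxi^*)$.
By algebraic independence, $N(\bxi_i)=N(\bxi)$ and $N(\bxi^*)=N(H(\bth))$.
\end{proof}

Degeneration concerns runs over an algebraic closure, and most of these are not visible over $\F_p$.
What can be seen there is the number of orbits.
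Let $\Omega$ be an algebraic closure of $\Q(\bxi)$.
We write $\nu(\Pi)$ for the number of orbits of the Galois group of $\Omega/\Q(\bxi)$ on the valid runs at the indeterminate point $\bxi$.
Let $\Pi\circ H$ be the program with inputs $\bth$ that computes $H(\bth)$ and then executes $\Pi$.
Thus $\nu(\Pi\circ H)$ counts the orbits over $\Q(\bth)$ of the valid runs of $\Pi$ at $H(\bth)$.

\begin{lemma}\label{lem:orbits}
If $\Pi$ degenerates on $H$, then $\nu(\Pi_j)\ne\nu(\Pi_j\circ H)$ for some $j$.
\end{lemma}
\begin{proof}
Let $\Omega'$ be an algebraic closure of $\Q(\bth)$, and let $\mathcal O$ be the integral closure of $\Q[\bxi]$ in $\Omega$.
All runs at $\bxi$ have their values in $\mathcal O$.
Since $\mathcal O$ is integral over $\Q[\bxi]$, the substitution $\bxi\mapsto H(\bth)$ extends to a homomorphism $\varphi:\mathcal O\to\Omega'$.
It maps runs at $\bxi$ to runs at $H(\bth)$.
Let $V_j$ and $V_j'$ be the sets of valid runs of $\Pi_j$ at $\bxi$ and at $H(\bth)$, respectively.

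Each $\bv'\in V_j'$ is the image of exactly one run at $\bxi$.
This follows by induction over the instructions.
Indeed, at a root instruction the polynomial splits as $\prod_i(X-\alpha_i)$ with $\alpha_i\in\mathcal O$,
and its image $\prod_i(X-\varphi(\alpha_i))$ has distinct roots because $\bv'$ is valid.
The preimage of $\bv'$ is valid, since an element with nonzero image is nonzero.
We obtain an injection $\iota_j:V_j'\to V_j$.

Next, $\iota_j$ maps each orbit into a single orbit.
Let $Y$ be the orbit of $\iota_j(\bv')$, and let $\bu$ be a vector of new indeterminates.
The polynomial $\prod_{\bv\in Y}(X-\bu^T\bv)$ has coefficients in $\mathcal O\cap\Q(\bxi)=\Q[\bxi]$.
Its image $\prod_{\bv\in Y}(X-\bu^T\varphi(\bv))$ therefore has coefficients in $\Q[\bth]$.
By unique factorization, $\varphi(Y)$ is closed under conjugation over $\Q(\bth)$.
So every conjugate of $\bv'$ lies in $\varphi(Y)$, and its unique preimage lies in $Y$.

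The map $\iota_0$ is bijective, while the last of the maps is not, by degeneration.
Let $j$ be the first index for which $\iota_j$ is not surjective.
An arithmetic instruction preserves the sizes of both sets, and a root instruction of degree $d$ multiplies both by $d$.
Hence instruction $j$ is a guard.

Since $\iota_{j-1}$ is bijective, it induces a surjection on orbits.
If $\nu(\Pi_{j-1})\ne\nu(\Pi_{j-1}\circ H)$, we are done.
Otherwise $\iota_{j-1}$ identifies the orbits of $V'_{j-1}$ with those of $V_{j-1}$.
A guard removes whole orbits. Under this identification, $V_j'$ and $V_j$ are therefore unions of orbits with $V_j'\subsetneq V_j$.
It follows that $\nu(\Pi_j\circ H)<\nu(\Pi_j)$.
\end{proof}

Let $n_p(\Pi)$ be the average number of valid runs over $\F_p$ at a uniformly random input over $\F_p$.

\begin{lemma}\label{lem:count}
Suppose that GRH holds. There is an absolute constant $c_0$ such that, for every program $\Pi$ of size $\ell$ and every $\lambda\ge c_0\ell$,
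the mean of $n_p(\Pi)$ over the primes $p$ with $\lambda$ bits differs from $\nu(\Pi)$ by at most $1/4$.
\end{lemma}

The proof is in Appendix~A. We can now state the reduction.

\begin{theorem}\label{th:main}
Suppose that GRH holds. There is an integer $c$, depending only on $C$, such that for every generator $G$ of size $r$,
every $S\ge\max(r,2)$ and every $R\ge1$, at least one of the following is true.
\begin{enumerate}[$(i)$]
\item The basic procedure produces from $G$ two systems, one feasible and one whose weak form is infeasible,
whose coefficient vectors reach the same leaf in every tree of cost at most $S$ and degree at most $R$.
\item For every $\lambda\ge S^c$, some circuit with at most $\lambda^c$ gates has advantage at least $1/(cR)$ against $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\btau$ from Lemma~\ref{lem:normal}, and choose $\bs^*\in\R^k$ so that the coordinates of $(\bs^*,\btau)$ are algebraically independent.
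The Jacobian determinant does not vanish at $\bs^*$, so Theorem~\ref{th:BP} applies.
Choose $\bar\bz$ in the neighborhood given there so that the coordinates of $\bth^*=(\bs^*,\bar\bz,\btau)$ are still algebraically independent.
Put $\bx^*=G(\bs^*)$.

Append each tree of cost at most $S$ and degree at most $R$ to the basic procedure.
This gives finitely many trees with inputs in $\R^{k+1}\times\R^r$.
If all of them are stable at $(\bx^*,\bar\bz)$, then the two systems of Theorem~\ref{th:BP} satisfy $(i)$ for small $\varepsilon$.

Suppose that one of them is not stable there.
Its normal form is not stable at $(\bx^*,\bar\bz,\btau)=H(\bth^*)$,
where $H$ applies $G$ to the first $k$ coordinates and leaves the others unchanged.
Lemmas~\ref{lem:degenerate} and~\ref{lem:orbits} give a program $\Pi$ of size $\ell=S^{O(1)}$ and degree $R'=O(R)$ such that
\[
 |\nu(\Pi)-\nu(\Pi\circ H)|\ge1 .
\]
The program $\Pi\circ H$ also has size $S^{O(1)}$.

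Run the main algorithm with $\Pi$.
It returns $1$ with probability $n_p(\Pi)/R'$ on a uniformly random $\bx$,
and with probability $n_p(\Pi\circ H)/R'$ on $G(\bs)$ for a uniformly random $\bs$.
If $c$ is large and $\lambda\ge S^c$, Lemma~\ref{lem:count} applies to both programs, so the advantage is at least $1/(2R')$.

The roots in $\F_p$ of a polynomial of degree $d$ can be listed in expected time polynomial in $d$ and $\lambda$ \cite{Rab},
and the uniform choices can be made by rejection sampling.
Stop each such subroutine at twice its expected time bound, and allow it $O(\ell)$ attempts.
Then some subroutine fails with probability at most $2^{-\ell-3}\le1/(8R')$.
We obtain a circuit with $(\ell\lambda)^{O(1)}$ gates and advantage at least $1/(4R')$, which gives $(ii)$.
\end{proof}

\section{Applications to SDP and SOCP}\label{sec:app}

The advantage in Theorem~\ref{th:main}$(ii)$ does not depend on $\lambda$.
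Taking $\lambda$ large therefore brings it into conflict with Assumption~\ref{as:prg}.

\subsection{SDP}

Multiply the constant terms of \eqref{eq:sys} by a new variable $y_0$, and write the scalar inequality as a multiple of the $2\times2$ identity matrix.
The first blocks force $y_0>0$, so feasibility is unchanged.
The result is an instance of \PB{LMI} with $2\times2$ diagonal blocks, $m=18r+1$ and $n=24r+2$,
whose nonzero data are the coefficients of \eqref{eq:sys}.

\begin{proof}[Proof of Theorem~\ref{th:intro}]
Let $G\in\mathcal G$ have size $r$, and apply Theorem~\ref{th:main} with $S=(24r+2)^e$ and $R=2^S$.
Every tree of cost at most $S$ has degree at most $R$.
Fix an integer $b>\max(ce,e/\delta)$ and put $\lambda=r^b$. For large $r$,
\[
 \lambda\ge S^c\qquad\mbox{and}\qquad \frac{1}{c\,2^S}>2^{-\lambda^\delta}.
\]
Alternative $(ii)$ would then contradict Assumption~\ref{as:prg}. So $(i)$ holds for all sufficiently large $G\in\mathcal G$.
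\end{proof}

The weak forms of the two systems are also feasible and infeasible, respectively.
Hence the theorem holds equally for the usual SDP feasibility problem, which asks whether $A_0+\sum_iy_iA_i\succeq O$ has a solution.

\begin{corollary}\label{cor:sdp}
Suppose that GRH and Assumption~\ref{as:prg} hold.
In the BSS model with Root, none of the following exists for \PB{LMI} or for the usual SDP feasibility problem.
Here ``polynomial'' means polynomial in $m$ and $n$.
\begin{enumerate}[$(i)$]
\item A decision algorithm of polynomial cost, which may toss coins and err with probability less than $1/2$.
\item A verifier of polynomial cost that accepts an instance together with some bit string exactly when the instance is feasible;
or such a verifier for infeasibility.
\item A decision algorithm that works in any finite number of rounds, where each round has polynomial cost,
has access to the instance, and passes only bits to the next round.
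\end{enumerate}
\end{corollary}
\begin{proof}
Take the pair of instances from Theorem~\ref{th:intro} for the constants of the machine and sufficiently large $e$ and $n$.
Once the coin tosses, the bit string, or the bits received by a round are fixed, the computation is a tree of cost at most $n^e$.
In $(i)$ the answer therefore has the same distribution on both instances.
In $(ii)$ the same strings are accepted with both.
In $(iii)$, by induction, each round passes on the same bits.
\end{proof}

In particular, no rescaling rule or basic procedure within this model can make the algorithm of \cite{MKLOT}
solve every feasible instance at a cost polynomial in $m$ and $n$.
Stopping it at that cost would give an algorithm as in $(i)$.

The strength of Assumption~\ref{as:prg} is needed only to pay for the roots.
For trees whose degree is polynomial in $n$, which include those of ordinary BSS machines,
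the advantage in Theorem~\ref{th:main}$(ii)$ is inverse polynomial.
For them the same proof works with $2^{-\lambda^\delta}$ replaced by any bound $r^{-\omega(1)}$.

\subsection{SOCP}

Let $\mathcal K_3=\{(x_0,x_1,x_2)\mid x_0\ge(x_1^2+x_2^2)^{1/2}\}$, and consider
\[
 \PB{SOCP}\ \mbox{ find } \by \mbox{ s.t. } A^T\by\in\mathrm{Int}(\mathcal K_3\times\cdots\times\mathcal K_3),
\]
where $A\in\R^{m\times n}$.
This is \PB{D} with $T$ a finite union of circles.

\begin{theorem}
Suppose that GRH and Assumption~\ref{as:prg} hold, and fix $e\geq1$ and a finite set of constants.
For infinitely many $n$ there are a feasible and an infeasible instance of \PB{SOCP}, with the same $m\le n$,
that reach the same leaf in every tree of cost at most $n^e$.
Consequently, Corollary~\ref{cor:sdp} holds for \PB{SOCP} and for its non-strict, nonhomogeneous version.
\end{theorem}
\begin{proof}
A symmetric $2\times2$ matrix $Z$ is positive semidefinite if and only if $(Z_{11}+Z_{22},\,Z_{11}-Z_{22},\,2Z_{12})\in\mathcal K_3$,
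and positive definite if and only if this vector is in the interior.
This converts the two instances of Theorem~\ref{th:intro}, and their weak forms, into second-order cone systems with $O(mn)$ arithmetic operations.
A tree for the converted data is thus a tree for the original data with polynomial additional cost,
and it suffices to use Theorem~\ref{th:intro} with a larger exponent.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

When a condition measure may enter the bound, \cite{MKLOT} shows that Chubanov's algorithm treats finite and infinite index sets alike.
Under our hypotheses, exact decision separates them, already when $T$ is a union of circles.
Linear programming can be decided from the signs of determinants, but no collection of quantities
computable at polynomial cost plays that role for SOCP, even if the quantities involve eigenvalues and nested roots.

The result concerns real data. It says nothing about algorithms polynomial in the bit size of rational data,
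and it does not determine how fast the cost must grow with the condition measure.
We have not treated rounding or transcendental functions.

The main question left open is whether ordinary pseudorandomness can replace Assumption~\ref{as:prg}.
The main algorithm loses a factor equal to the degree of the tree, because it guesses each root and stops when a root lies outside $\F_p$.
A way to recognize the intended runs over a finite field would be a first step toward removing this loss.

\section*{Appendix A: Proof of Lemma~\ref{lem:count}}

We write $\|f\|_1$ for the sum of the moduli of the coefficients of a polynomial $f$.
We use four published facts, in which all implied constants are absolute.
\begin{enumerate}[(F1)]
\item (Mahler; see \cite[Section 1.6]{BG}.) The Mahler measure $\mathsf M$ is multiplicative, and a complex polynomial of degree at most $d$ in $a$ variables
satisfies $\mathsf M(f)\le\|f\|_1\le2^{ad}\mathsf M(f)$. If $f$ is monic in one variable, then $\mathsf M(f)\ge1$.
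\item (Kaltofen \cite{Ka}.) For $a,d\ge2$ there are integer polynomials $\Psi$ in the coefficients of a polynomial $f$ of degree at most $d$ in $a$ variables,
with $\deg\Psi$ and $\log\|\Psi\|_1$ at most $(ad)^{O(1)}$, such that over any field
$f$ is absolutely irreducible of degree $d$ if and only if some $\Psi(f)$ is nonzero.
\item (Cafure and Matera \cite[Theorem 5.2]{CM}.) An absolutely irreducible polynomial of degree $d$ in $a\ge2$ variables over $\F_p$
has $p^{a-1}(1+O(d^5p^{-1/2}))$ zeros in $\F_p^a$.
\item (Lagarias and Odlyzko \cite{LO}; see \cite[Th\'eor\`eme 4]{Se}.) Under GRH, the number of prime ideals of norm at most $x\geq2$ in a number field $K$ is
$\mathrm{Li}(x)+O(\sqrt x\,(\log|\disc K|+[K:\Q]\log x))$.
\end{enumerate}

\paragraph{A polynomial for the valid runs.}
Let $R\le2^\ell$ be the degree of $\Pi$.
Adjoining to $\Z[\bxi]$ one formal root for each root instruction gives a ring that is a free $\Z[\bxi]$-module of rank $R$.
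Let $\bv$ be the vector of values of the program in this ring, and let $\Gamma$ be the product of the guarded operands.
With new indeterminates $u_0$ and $\bu$, put $w=\Gamma\cdot(u_0+\bu^T\bv)$ and $\by=(\bxi,u_0,\bu)$.

Let $\chi\in\Z[\by,X]$ be the characteristic polynomial of multiplication by $w$.
When $\by$ is specialized in an algebraically closed field, $\chi$ becomes the product of the factors $X-w(\bv)$ over all runs,
each with a positive multiplicity. A valid run has multiplicity one, as all its roots are simple.
At the indeterminate point, $w$ is zero on the invalid runs and takes distinct nonzero values on the valid ones.
Hence
\[
 \chi=X^{R-N(\bxi)}P,
\]
where $P\in\Z[\by,X]$ is monic in $X$ and $\Theta(\by)=P(\by,0)\disc_XP$ is a nonzero polynomial.
By Galois theory and Gauss's lemma, $P$ has $\nu(\Pi)$ irreducible factors over $\Q$.
(If there is no valid run, we take $P=\Theta=1$.)

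By \eqref{eq:growth}, the coefficients of $\chi$ as a polynomial in $X$ have modulus at most $(2\rho)^{2^{O(\ell)}}$
whenever $\|\by\|_\infty\le\rho$ and $\rho\ge1$.
Cauchy's estimates then bound their degrees and their coefficients.
So there is $\Delta=2^{O(\ell)}$, $\Delta\geq2$, that bounds $R$, the number of variables, $\deg P$ and $\log\|P\|_1$.
As $\deg\Theta\le3\Delta^2$, there is an integer point $\by_0$ with coordinates in $[0,3\Delta^2]$ and $\Theta(\by_0)\ne0$.
We have $\log|\Theta(\by_0)|\le\Delta^{O(1)}$.

Let $p\nmid\Theta(\by_0)$. Then $\Theta$ vanishes at a fraction at most $3\Delta^2/p$ of the points $\by$ over $\F_p$.
At every other point, $P(\by,X)$ has distinct nonzero roots, so $w$ is a bijection from the runs over $\overline{\F}_p$ with $w\neq0$ onto these roots.
The bijection commutes with the Frobenius map.
Therefore the roots in $\F_p$ correspond to the valid runs over $\F_p$ with $u_0+\bu^T\bv\ne0$.
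A given run violates the last condition for a fraction $1/p$ of the choices of $(u_0,\bu)$.
Writing $n_p(P)$ for the average number of roots of $P(\by,X)$ in $\F_p$, we obtain
\begin{equation}\label{eq:runsroots}
 |n_p(\Pi)-n_p(P)|\le\Delta^{O(1)}/p .
\end{equation}

\paragraph{Reduction of the factors modulo $p$.}
We take all factors of $P$ to be monic in $X$.
For each irreducible factor $Q$ over $\Q$, choose an absolutely irreducible factor $Q_1$ of $Q$, and let $K_Q$ be the field generated by its coefficients.
Then $Q=\prod_\sigma\sigma Q_1$, where $\sigma$ runs over the embeddings of $K_Q$, so $[K_Q:\Q]\le\Delta$.
The coefficients of $Q_1$ are algebraic integers by Gauss's lemma, and $\log\|\sigma Q_1\|_1\le\Delta^{O(1)}$ by (F1).

Let $\beta$ be a root of $Q_1(\by_0,X)$.
Since $P(\by_0,X)$ is squarefree, $Q_1$ is the only absolutely irreducible factor of $P$ that vanishes at $(\by_0,\beta)$.
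Every automorphism fixing $\beta$ thus fixes $Q_1$, and $K_Q\subseteq\Q(\beta)$.
It follows that $\disc K_Q$ divides $\Theta(\by_0)$, and that all the $\sigma Q_1$ are defined over the splitting field of $P(\by_0,X)$.

For each $Q$ with $\deg Q_1\ge2$, choose $\Psi$ from (F2) with $\Psi(Q_1)\ne0$.
The product $\prod_\sigma\Psi(\sigma Q_1)$ is a nonzero integer with $\Delta^{O(1)}$ digits.
Call $p$ \emph{good} if it divides neither $\Theta(\by_0)$ nor any of these integers.
All but $\Delta^{O(1)}$ primes are good.

A good prime $p$ is unramified in the splitting field. Reduce the polynomials $\sigma Q_1$ modulo a prime ideal above $p$.
The reductions are absolutely irreducible by (F2), the case of degree one being trivial.
They are pairwise distinct, because $P(\by_0,X)$ is squarefree modulo $p$.
So the reduction of $\sigma Q_1$ is defined over $\F_p$ exactly when the Frobenius element fixes $\sigma$.
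The number of such $\sigma$ equals the number $a_Q(p)$ of prime ideals of norm $p$ in $K_Q$.

An $\F_p$-rational zero of a factor not defined over $\F_p$ is also a zero of a different, conjugate factor.
Common zeros of two factors occur only where $\Theta(\by)=0$.
Applying (F3) to the factors defined over $\F_p$ and using \eqref{eq:runsroots}, we find for every good prime
\begin{equation}\label{eq:good}
 n_p(\Pi)=\sum_Qa_Q(p)+O(\Delta^{O(1)}p^{-1/2}).
\end{equation}
For the other primes, $n_p(\Pi)$ and $\sum_Qa_Q(p)$ both lie in $[0,\Delta]$.

\paragraph{Averaging over the primes.}
At most $[K_Q:\Q]\sqrt x$ prime ideals of $K_Q$ have a norm that is at most $x$ and is not prime.
Apply (F4) to $K_Q$ and to $\Q$, at $x=2^\lambda$ and at $x=2^{\lambda-1}$.
The number of primes with $\lambda$ bits is at least a constant times $2^\lambda/\lambda$,
so the mean of $a_Q(p)$ over them is $1+O(\Delta^{O(1)}\lambda^22^{-\lambda/2})$.
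There are $\nu(\Pi)\le\Delta$ factors $Q$.
By \eqref{eq:good} and the bound on the number of primes that are not good, the mean of $n_p(\Pi)$ is
\[
 \nu(\Pi)+O\bigl(2^{O(\ell)}\lambda^22^{-\lambda/2}\bigr).
\]
The error is at most $1/4$ when $\lambda\ge c_0\ell$ and $c_0$ is large enough. \qed

\end{document}
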